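\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pr}[thm]{Proposition}
\newtheorem{lm}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ox}{\overline{x}}
\newcommand{\op}{\overline{p}}
\newcommand{\hp}{\widehat{\partial}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\cls}{\operatorname{cl}^{\ast}}
\newenvironment{pf}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\square$\par\medskip}

\begin{document}

\begin{center}
\textbf{THE ORDERING CONES FOR WHICH LIPSCHITZ DATA SUFFICE}

\textbf{IN SOLID VECTOR OPTIMIZATION}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\small\textbf{Abstract:} We determine the solid cones, in an arbitrary Banach space, for which the strict Lipschitz assumption can be removed from the scalarized multiplier rule and from the pointbased criterion for metric regularity of epigraphical systems. They are the cones whose dual has a norm compact base. For every other solid cone, a Lipschitz curve can have a weak minimum at which all its nonzero positive scalarizations decrease at a linear rate. The approximate forms of the regularity criterion and of the Fritz John rule hold for a strictly larger class of cones, which we also characterize. It contains the Lorentz cone over a space exactly when that space has the 1-Schur property.}

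\bigskip

\noindent{\small\textbf{Keywords:} vector optimization $\cdot$ metric regularity $\cdot$ strictly Lipschitz maps $\cdot$ James' theorem $\cdot$ quantitative Schur property}

\bigskip

\noindent{\small\textbf{Mathematics Subject Classification (2020):} 90C29 $\cdot$ 49J52 $\cdot$ 49J53 $\cdot$ 46B50}

\section{Introduction and motivation}

When the data of a nonsmooth program take values in an infinite dimensional space, multiplier rules are usually proved for maps that are more than Lipschitz: their difference quotients must also satisfy a compactness condition. Such maps are called compactly or strictly Lipschitz. They go back to Thibault \cite{Thi}, and we refer to El Abdouni and Thibault \cite{ET}, Jourani and Thibault \cite{JT} and Mordukhovich \cite{Mor} for their use in optimization and regularity theory. Our aim is to find out when this assumption is needed.

All spaces are real. Let $Z$ be a Banach space and let $K\subset Z$ be a \emph{solid cone}, that is, a closed convex cone with $K\neq Z$ and $\inte K\neq\emptyset$. Pointedness will play no role. Fix $e\in\inte K$. The dual cone $K^*$ has the weak$^*$ compact base
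\[
\Sigma:=\{z^*\in K^*\mid z^*(e)=1\}.
\]
Given $g:X\times P\to Z$ and $H:X\times P\rightrightarrows Y$, Durea and Strugariu \cite{DS} study the problem
\[
(P_V):\quad \min g(x,p)\ \text{ subject to }\ 0\in H(x,p).
\]
A feasible pair $(\ox,\op)$ is a \emph{local weak solution} if no feasible pair near it satisfies $g(x,p)-g(\ox,\op)\in-\inte K$. Put $S(p):=\{x\mid 0\in H(x,p)\}$. Metric and graphical regularity of the constraint system mean, respectively, that
\begin{align}
d(x,S(p))&\leq r\,d(0,H(x,p)),\label{met}\\
d((p,x),\Gr S)&\leq r\,d((x,p,0),\Gr H)\label{gra}
\end{align}
for some $r>0$ and all $(x,p)$ near $(\ox,\op)$. Here $\Gr$ denotes the graph, products carry the sum distance, and $d(x,\emptyset)=\infty$. By \cite[Theorem 4.3]{DS}, if all four spaces are Asplund, $\Gr H$ is closed, (\ref{gra}) holds and $g$ is strictly Lipschitz at the local weak solution $(\ox,\op)$, then
\begin{equation}\label{rule}
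(0,0)\in\partial(z^*\circ g)(\ox,\op)+D^*H(\ox,\op,0)(y^*)\quad\text{for some }z^*\in\Sigma,\ y^*\in Y^*.
\end{equation}
The symbols $\partial$ and $D^*$ stand for the limiting subdifferential and the normal coderivative \cite{Mor}.

At the end of \cite{DS} it is observed that ordinary Lipschitz continuity suffices for a scalar objective. \emph{For which solid cones does it suffice?} The answer takes the same form in every Banach space.

\begin{thm}\label{main}
For a solid cone $K$ in a Banach space $Z$, the following are equivalent:

(i) $\Sigma$ is norm compact;

(ii) the rule (\ref{rule}) holds whenever $X,P,Y$ are Asplund, $\Gr H$ is closed, (\ref{gra}) is satisfied and $g$ is Lipschitz around the local weak solution $(\ox,\op)$;

(iii) for every Lipschitz map $g:\R\to Z$ with $g(0)=0$ and $g(\R)\cap(-\inte K)=\emptyset$, there is $z^*\in\Sigma$ such that $0$ is a Clarke subgradient of $z^*\circ g$ at $0$.
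\end{thm}

A parallel question concerns the epigraphical systems $H=F+K$. Their regularity is derived in \cite[Theorem 3.5]{DS} from a condition at all nearby points and at all multipliers near $K^*$. We show that, for Lipschitz $F$, the test can be made at the reference point, one multiplier at a time, exactly when $\Sigma$ is norm compact (Theorem \ref{reg}). In Asplund spaces we settle this question for nonsolid cones too (Proposition \ref{nonsolid}).

If an arbitrarily small error is allowed, the dividing line moves. We say that $K$ has \emph{property (S)} if
\begin{equation}\tag{S}
\sup_{z^*\in\Sigma}\ \limsup_{n}z^*(u_n)=\limsup_n\ \max_{z^*\in\Sigma}z^*(u_n)\quad\text{for every bounded }(u_n)\subset Z.
\end{equation}
This property is necessary and sufficient for the chain rule, the regularity criterion and the Fritz John rule to hold with a weak$^*$ closure (Theorems \ref{chain}, \ref{reg} and \ref{FJ}). It is equivalent to norm compactness of $\Sigma$ when $Z$ contains no copy of $\ell_1$, but it is weaker in general.

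To our knowledge, neither characterization has appeared before. For maps that are only Lipschitz, the available necessary conditions are fuzzy, or are written with coderivatives, in whose definition the multiplier may vary; see \cite{Mor} and, for a general Banach image space, Mordukhovich and Nghia \cite{MN}. An example due to Ioffe \cite[Example 1.35]{Mor} shows that the normal coderivative of a Lipschitz curve in a Hilbert space need not reduce to scalarizations. We borrow from it the idea of changing direction from one scale to the next.

The sufficiency of compactness is the easier half of Theorem \ref{main} and is close to the classical theory. The main difficulty is necessity in spaces such as $\ell_1$, where weakly null sequences give no obstruction and approximate multipliers may always exist. There we use arguments from the proofs of James' weak compactness theorem: Pryce's stabilization \cite{Pry}, and the construction behind Simons' inequality \cite{Sim}, in the form given by Oja \cite{Oja}.

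\section{Concepts and tools}

We write $B(x,t)$ and $D(x,t)$ for open and closed balls, and $\mathbb{D}_X$, $\mathbb{S}_X$ for the closed unit ball and the unit sphere. We use the Gerstewitz functional
\[
s(z):=\inf\{\lambda\mid\lambda e\in z+K\}=\max_{z^*\in\Sigma}z^*(z);
\]
see \cite{GW} and \cite[Theorem 4.1]{DS}. It is sublinear and Lipschitz with some constant $L_e$, and $s(z+\lambda e)=s(z)+\lambda$. Moreover, $\{s\leq0\}=-K$ and $\{s<0\}=-\inte K$. In particular,
\begin{equation}\label{resid}
s(z)^+\leq L_e\,d(0,z+K).
\end{equation}

Let $X$ be an Asplund space and let $\hp$ denote the Fr\'echet subdifferential. Bounded sequences in $X^*$ have weak$^*$ convergent subsequences, and $X$ contains no copy of $\ell_1$. The \emph{fuzzy sum rule} \cite[Theorem 2.33]{Mor} reads as follows. If $f_1$ is Lipschitz and $f_2$ is lower semicontinuous around $x$, then for every $x^*\in\hp(f_1+f_2)(x)$ and $\eta>0$ there are $x_i\in B(x,\eta)$ and $x_i^*\in\hp f_i(x_i)$ with $\|x_1^*+x_2^*-x^*\|\leq\eta$.

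We also need Rosenthal's dichotomy \cite{Ros} (see also \cite[Chapter XI]{Die}). Suppose that a uniformly bounded sequence of real functions on a set has no pointwise convergent subsequence. Then there are a subsequence $(f_n)$, $\lambda\in\R$ and $\delta>0$ such that, for any disjoint finite sets of indices $I,J$, some point $t$ satisfies $f_n(t)>\lambda+\delta$ for $n\in I$ and $f_n(t)<\lambda$ for $n\in J$. In a space containing no copy of $\ell_1$, every bounded sequence has a weakly Cauchy subsequence.

Let $P$ be a metric space. We call $g:X\times P\to Z$ \emph{admissible} at $(\ox,\op)$ if it is continuous at this point and the maps $g_p:=g(\cdot,p)$, for $p$ near $\op$, are Lipschitz on a common ball around $\ox$ with a common constant $L$. For a real admissible function $f$, let $\partial_xf(\ox,\op)$ be the set of weak$^*$ limits of sequences $x_n^*\in\hp f_{p_n}(x_n)$ with $(x_n,p_n)\to(\ox,\op)$. Put
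\[
\Lambda_g(\ox,\op):=\bigcup_{z^*\in\Sigma}\partial_x(z^*\circ g)(\ox,\op).
\]
If $P$ is a singleton, then $\partial_x$ is the limiting subdifferential and we write $\Lambda_g(\ox)$. The weak$^*$ closure is denoted by $\cls$. In the next two lemmas $X$ is Asplund and $Z$ is any Banach space.

\begin{lm}\label{freeze}
Let $g$ be admissible at $(\ox,\op)$, and let $\xi_n\in\hp(z_n^*\circ g_{p_n})(y_n)$. If $(y_n,p_n)\to(\ox,\op)$, $\|z_n^*-z^*\|\to0$ and $\xi_n\to\xi$ weak$^*$, then $\xi\in\partial_x(z^*\circ g)(\ox,\op)$.
\end{lm}

\begin{pf}
Apply the fuzzy sum rule to $z^*\circ g_{p_n}+(z_n^*-z^*)\circ g_{p_n}$. It gives $y_n'\to\ox$ and $\xi_n'\in\hp(z^*\circ g_{p_n})(y_n')$ with $\|\xi_n'-\xi_n\|\leq L\|z_n^*-z^*\|+1/n$.
\end{pf}

\begin{lm}\label{finite}
Let $E$ be a closed subspace of $X$, let $A\subset Z^*$ be finite and nonempty, and let $x^*\in X^*$ and $t,\eps>0$. Suppose that $g:X\to Z$ is Lipschitz on $D(x,t)$ and
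\[
\max_{z^*\in A}z^*\Big(\frac{g(x+tv)-g(x)}{t}\Big)\geq x^*(v)-\eps\quad\text{for all }v\in\mathbb{D}_E.
\]
Then there are $y\in B(x,t)$, $z^*\in\conv A$ and $\xi\in\hp(z^*\circ g)(y)$ with $\|(\xi-x^*)|_E\|\leq4\eps$.
\end{lm}

\begin{pf}
Choose $\eta>0$ with $\eta\ln|A|\leq\eps t$ and put
\[
\mu(z):=\eta\ln\sum_{z^*\in A}\exp\big(z^*(z-g(x))/\eta\big),\qquad\psi(u):=\mu(g(u))-x^*(u-x).
\]
The function $\mu$ is $C^1$ and its derivative takes values in $\conv A$. Also, $\psi(x)\leq\eps t$ and $\psi\geq-\eps t$ on $x+t\mathbb{D}_E$. Ekeland's principle gives a point $x_1$ of this set, with $\|x_1-x\|\leq2t/3$, which minimizes $\psi+3\eps\|\cdot-x_1\|$ on it.

Let $\chi$ equal $3\eps\|\cdot-x_1\|$ on $x+E$ and $+\infty$ elsewhere. Then $x_1$ is a local minimizer of $\psi+\chi$, and the restriction to $E$ of any subgradient of $\chi$ has norm at most $3\eps$. The fuzzy sum rule gives $y\in B(x,t)$ and $\xi\in\hp(\mu\circ g)(y)$ with $\|(\xi-x^*)|_E\|\leq4\eps$. Let $z^*:=\nabla\mu(g(y))$. Since $g$ is Lipschitz, $\mu\circ g-z^*\circ g$ has Fr\'echet derivative zero at $y$. Hence $\xi\in\hp(z^*\circ g)(y)$.
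\end{pf}

\section{Scalarization of Lipschitz maps}

The following result is the core of the paper. It gives a bounded polygonal path that avoids $-\inte K$, although each functional of $\Sigma$ is eventually negative on it and bounded away from zero.

\begin{thm}\label{james}
If $\Sigma$ is not norm compact, there is a bounded sequence $(u_n)_{n\geq1}$ in $Z$ such that
\begin{align}
&s\geq0\ \text{ on every segment }[u_n,u_{n+1}],\label{J1}\\
&\limsup_nz^*(u_n)<0\ \text{ for every }z^*\in\Sigma.\label{J2}
\end{align}
If $Z$ contains no copy of $\ell_1$, one can arrange that $z^*(u_n)\to-1$ for every $z^*\in\Sigma$.
\end{thm}

\begin{pf}
Regard the elements of $Z$ as bounded functions on $\Sigma$. The resulting operator $Z\to\ell_\infty(\Sigma)$ is not compact, by Schauder's theorem, since its adjoint maps the evaluation functionals onto the closed noncompact set $\Sigma$. So some bounded sequence $(b_n)\subset Z$ has no subsequence converging uniformly on $\Sigma$.

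\smallskip
\emph{Case 1: a subsequence of $(b_n)$ converges pointwise on $\Sigma$.} This is always so if $Z$ contains no copy of $\ell_1$. The subsequence is not uniformly Cauchy. Taking normalized differences of its terms (a standard step, compare \cite{Emm}), we obtain a bounded sequence $(w_n)$ and $z_n^*\in\Sigma$ with
\begin{equation}\label{null}
z_n^*(w_n)=1,\qquad z^*(w_n)\to0\ \text{ for every }z^*\in\Sigma.
\end{equation}
Let $M\geq1$ bound all the numbers $|z^*(w_n)|$, $z^*\in\Sigma$, and put $\alpha:=1/(8M)$. Passing to a subsequence, assume that $|z_n^*(w_{n+1})|\leq\alpha$. Let $w=\theta w_n+(1-\theta)w_{n+1}$ with $\theta\in[0,1]$. If $\theta\geq2\alpha$, then $z_n^*(w)\geq\alpha$. Otherwise $z_{n+1}^*(w)\geq1-2\alpha-2\alpha M\geq1/2$. Thus $s(w)\geq\alpha$, and $u_n:=\alpha^{-1}w_n-e$ has all the required properties.

\smallskip
\emph{Case 2: no subsequence converges pointwise on $\Sigma$.} By Rosenthal's dichotomy, after passing to a subsequence there is $\delta>0$ such that
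\begin{equation}\label{sep}
s(b-b')\geq\delta
\end{equation}
whenever $b$ and $b'$ are convex combinations of the $b_n$ over disjoint sets of indices. Let $Z_0$ be the closed linear span of $(b_n)$, and let $(v_j)$ be dense in $Z_0$.

\smallskip
\emph{Step 1: stabilization.} Given a bounded sequence $(y_n)$ and a vector $v$, the numbers
\[
m_n:=\inf\{s(y-v)\mid y\in\conv\{y_k\mid k\geq n\}\}
\]
increase to a finite limit $m$. Choose $y_n'\in\conv\{y_k\mid k\geq n\}$ with $s(y_n'-v)\leq m+1/n$. By convexity,
\[
m_n\leq s(\cdot-v)\leq m+1/n\quad\text{on }\conv\{y_k'\mid k\geq n\}.
\]
Starting from $(b_n)$, perform this operation successively for $v=v_1,v_2,\dots$. Let $a_n$ be the $n$th term of the $n$th sequence obtained, and put $Q_n:=\overline{\conv}\{a_k\mid k\geq n\}$.

For $n\geq j$, the set $Q_n$ lies in the closed convex hull of the terms of index at least $n$ of the $j$th sequence. Hence the oscillation of $s(\cdot-v)$ on $Q_n$ tends to $0$ for $v=v_j$. As $s$ is Lipschitz, the same holds for all $v\in Z_0$. The sets $Q_n$ decrease, so the limit
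\[
\tau(v):=\lim_ns(y_n-v)\qquad(v\in Z_0,\ y_n\in Q_n)
\]
exists and does not depend on the choice of $(y_n)$. The function $\tau$ is Lipschitz. Since $a_n\in\conv\{b_k\mid k\geq n\}$, (\ref{sep}) gives $\tau\geq\delta$ on $\conv\{b_k\mid k\geq1\}$, and therefore on $Q_1$.

\smallskip
\emph{Step 2: a limit that no functional attains.} Inductively choose $h_n\in Q_n$ which minimizes on $Q_n$, to within $4^{-n}\delta$, the function
\[
h\mapsto\tau\Big(\sum_{k<n}2^{-k}h_k+2^{1-n}h\Big).
\]
Put $c_n:=\sum_{k\geq n}2^{n-1-k}h_k\in Q_n$ and $\alpha:=\tau(c_1)\geq\delta$. Then
\[
c_1=\sum_{k<n}2^{-k}h_k+2^{1-n}c_n,\qquad h_n-c_n=c_n-c_{n+1}.
\]
Comparing $h_n$ with the competitor $c_n$, we get
\begin{equation}\label{almost}
\tau\big(c_1-2^{1-n}(c_{n+1}-c_n)\big)\leq\alpha+4^{-n}\delta.
\end{equation}
We claim that
\begin{equation}\label{strict}
\limsup_kz^*(c_k-c_1)<\alpha\quad\text{for every }z^*\in\Sigma.
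\end{equation}
Suppose that this fails for some $z^*$. Then, for all $y\in Z_0$,
\[
\tau(c_1-y)=\lim_ks(c_k-c_1+y)\geq\alpha+z^*(y).
\]
Together with (\ref{almost}), this yields $z^*(c_{n+1}-c_n)\leq2^{-n-1}\delta$ for all $n$. Summing, we obtain $z^*(c_k-c_1)\leq\delta/2<\alpha$ for all $k$, a contradiction.

\smallskip
\emph{Step 3: the path.} Let $\eps_n$ be the oscillation of $s(\cdot-c_1)$ on $Q_n$. Then $\eps_n$ decreases to $0$, and $s(\cdot-c_1)\geq\alpha-\eps_n$ on $Q_n$. Put
\[
u_n:=c_{n+1}-c_1-(\alpha-\eps_n)e.
\]
A point of $[u_n,u_{n+1}]$ has the form $c-c_1-(\alpha-\eps)e$ with $c\in Q_{n+1}$ and $\eps\geq\eps_{n+1}$. This proves (\ref{J1}), while (\ref{J2}) follows from (\ref{strict}).
\end{pf}

We now turn sequences into Lipschitz curves. Fix a $C^\infty$ function $\omega:[0,1]\to[0,1]$ equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac34,1]$. Given a bounded sequence $(u_n)$, define
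\begin{equation}\label{interp}
u(t):=u_1\quad(t\leq1),\qquad u(t):=u_n+\omega(t-n)(u_{n+1}-u_n)\quad(n\leq t\leq n+1).
\end{equation}
Both $u$ and $u'$ are bounded. For $x>0$ let $\sigma(x):=\ln\ln(1+1/x)$. The quantity
\[
|x\sigma'(x)|=\frac1{(1+x)\ln(1+1/x)}
\]
is at most $1$ and tends to $0$ as $x\downarrow0$. The intervals $I_n:=\sigma^{-1}([n-\frac14,n+\frac14])$ tend to $0$. For $\theta\in\{0,\frac12\}$ put
\[
\gamma_\theta(x):=x\,u(\theta+\sigma(x))\quad(x>0),\qquad\gamma_\theta(x):=-xe\quad(x\leq0).
\]
These curves are Lipschitz on $\R$ and smooth away from $0$, and $\gamma_\theta'(x)-u(\theta+\sigma(x))\to0$ as $x\downarrow0$. Consequently,
\begin{equation}\label{slope}
\limsup_{x\to0,\ x\neq0}z^*(\gamma_\theta'(x))\leq\max\Big\{-1,\ \limsup_nz^*(u_n)\Big\}\quad\text{for }z^*\in\Sigma.
\end{equation}
The right-hand side is therefore an upper bound for all Clarke subgradients, and so for all limiting subgradients, of $z^*\circ\gamma_\theta$ at $0$.

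\begin{pr}\label{curves}
(a) If $\Sigma$ is not norm compact, $(u_n)$ can be chosen so that $s\circ\gamma_0\geq0$ on $\R$ and, for each $z^*\in\Sigma$, all Clarke subgradients of $z^*\circ\gamma_0$ at $0$ are negative.

(b) If (S) fails, $(u_n)$ can be chosen so that $s(u_n)=0$ for all $n$ and the right-hand side of (\ref{slope}) equals $-1$ for all $z^*\in\Sigma$. Then $s\circ\gamma_0=0$ on each $I_n$, and $\Lambda_{\gamma_0}(0)\subset(-\infty,-1]$.
\end{pr}

\begin{pf}
For (a), take the sequence of Theorem \ref{james}. For (b), passing to a subsequence of a sequence that violates (S), we find a bounded $(w_n)$ with
\[
s(w_n)\to\alpha>\beta:=\sup_{z^*\in\Sigma}\limsup_nz^*(w_n).
\]
Take $u_n:=(w_n-s(w_n)e)/(\alpha-\beta)$.
\end{pf}

If $Z$ contains no copy of $\ell_1$, the last assertion of Theorem \ref{james} strengthens (a): every $z^*\circ\gamma_0$ with $z^*\in\Sigma$ is then $C^1$ on $\R$, with derivative $-1$ at the weak minimizer $0$.

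We can now describe when the chain rule for $s$ used in \cite{DS} extends to all Lipschitz maps.

\begin{thm}\label{chain}
Let $X$ range over Asplund spaces, $P$ over metric spaces, and $g:X\times P\to Z$ over maps admissible at $(\ox,\op)$.

(a) The inclusion $\partial_x(s\circ g)(\ox,\op)\subset\Lambda_g(\ox,\op)$ always holds if and only if $\Sigma$ is norm compact.

(b) The inclusion $\partial_x(s\circ g)(\ox,\op)\subset\cls\Lambda_g(\ox,\op)$ always holds if and only if $K$ has property (S).
\end{thm}

\begin{pf}
In both parts of Proposition \ref{curves} we have $0\in\partial(s\circ\gamma_0)(0)$. This proves necessity.

For sufficiency, let $x_n^*\in\hp(s\circ g_{p_n})(x_n)$ with $(x_n,p_n)\to(\ox,\op)$ and $x_n^*\to x^*$ weak$^*$. Since $s$ is sublinear, we can choose $t_n\in(0,1/n)$ such that the quotients $q_n(v):=t_n^{-1}(g_{p_n}(x_n+t_nv)-g_{p_n}(x_n))$ satisfy
\begin{equation}\label{quot}
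s(q_n(v))\geq x_n^*(v)-1/n\quad\text{for all }v\in\mathbb{D}_X.
\end{equation}
For large $n$, the map $q_n$ is $L$-Lipschitz on $\mathbb{D}_X$, and $q_n(0)=0$.

(a) Let $A_n\subset\Sigma$ be a finite $1/n$-net. By (\ref{quot}), Lemma \ref{finite} applies with $E=X$, $A=A_n$ and $\eps=(L+1)/n$. It gives $y_n\to\ox$, $z_n^*\in\Sigma$ and $\xi_n\in\hp(z_n^*\circ g_{p_n})(y_n)$ with $\|\xi_n-x_n^*\|\to0$. A subsequence of $(z_n^*)$ converges in norm, so $x^*\in\Lambda_g(\ox,\op)$ by Lemma \ref{freeze}.

(b) Fix a finite dimensional subspace $E\subset X$ and $\eps>0$. Choose $v_1,\dots,v_m\in\mathbb{D}_E$ such that each $v\in\mathbb{D}_E$ satisfies $(LL_e+\|x^*\|)\|v-v_i\|\leq\eps$ for some $i$. By (\ref{quot}), $\liminf_ns(q_n(v_i))\geq x^*(v_i)$. Apply (S) successively for $i=1,\dots,m$, passing to a subsequence each time. We obtain $a_1^*,\dots,a_m^*\in\Sigma$ and an infinite set $N$ of indices such that
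\[
a_i^*(q_n(v_i))\geq x^*(v_i)-\eps\quad\text{for }n\in N,\ i\leq m.
\]
Thus $\max_ia_i^*(q_n(v))\geq x^*(v)-2\eps$ for $v\in\mathbb{D}_E$ and large $n\in N$. Lemma \ref{finite} gives $y_n\to\ox$, $z_n^*\in\conv\{a_1^*,\dots,a_m^*\}$ and $\xi_n\in\hp(z_n^*\circ g_{p_n})(y_n)$ with $\|(\xi_n-x^*)|_E\|\leq8\eps$.

This convex hull is norm compact, and $\|\xi_n\|\leq LL_e$. Along a subsequence, $(z_n^*)$ converges in norm and $(\xi_n)$ converges weak$^*$ to some $\xi$. By Lemma \ref{freeze}, $\xi\in\Lambda_g(\ox,\op)$, and $\|(\xi-x^*)|_E\|\leq8\eps$. Since $E$ and $\eps$ were arbitrary, $x^*\in\cls\Lambda_g(\ox,\op)$.
\end{pf}

\section{Regularity of constraint systems}

In this section $X$ ranges over Asplund spaces and $P$ over metric spaces.

\begin{thm}\label{reg}
Consider all systems $H=F+K$, where $F:X\times P\to Z$ is admissible at $(\ox,\op)$ and $F(\ox,\op)\in-K$.

(a) The condition $0\notin\Lambda_F(\ox,\op)$ always implies (\ref{met}) if and only if $\Sigma$ is norm compact.

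(b) The condition $0\notin\cls\Lambda_F(\ox,\op)$ always implies (\ref{met}) if and only if $K$ has property (S).

For these cones the respective condition also implies (\ref{gra}). If the set in the condition is at distance $c>0$ from the origin, then (\ref{met}) holds with $r=L_e/a$ for every $a\in(0,c)$.
\end{thm}

\begin{pf}
We first prove sufficiency. Put $f:=s\circ F$, and let $c_0$ be the lower limit of $d(0,\hp f_p(x))$ as $(x,p)\to(\ox,\op)$, the reference point included. If $c_0$ is finite, weak$^*$ sequential compactness gives an element of $\partial_xf(\ox,\op)$ of norm at most $c_0$. By Theorem \ref{chain}, it follows that $c_0>0$, and that $c_0\geq c$ in the last assertion.

Let $0<a<b<c_0$. Choose $\rho>0$ such that, for $p$ near $\op$, the function $f_p$ is Lipschitz on $D(\ox,2\rho)$ and its Fr\'echet subgradients there have norm at least $b$. For $(x,p)$ near $(\ox,\op)$ we have $x\in B(\ox,\rho)$ and $f_p(x)<a\rho$. Suppose that $f_p(x)>0$. Ekeland's principle gives $y$ with $\|y-x\|\leq f_p(x)/a<\rho$ which minimizes $f_p^++a\|\cdot-y\|$ on $D(\ox,2\rho)$. If $f_p(y)>0$, the fuzzy sum rule produces a Fr\'echet subgradient of $f_p$ of norm less than $b$ at a point of this ball, which is impossible. Hence $y\in S(p)$. By (\ref{resid}),
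\[
d(x,S(p))\leq a^{-1}f_p(x)^+\leq a^{-1}L_e\,d(0,H(x,p)).
\]
This also holds when $f_p(x)\leq0$, so (\ref{met}) is proved.

Next, $(\ox,\op,0)\in\Gr H$. For $(x,p)$ near $(\ox,\op)$, the distance from $(x,p,0)$ to $\Gr H$ can therefore be computed using only points $(x',p',z')\in\Gr H$ for which (\ref{met}) holds at $(x',p')$. For such points,
\begin{equation}\label{metgra}
d((p,x),\Gr S)\leq\|x-x'\|+d(p,p')+r\|z'\|.
\end{equation}
This gives (\ref{gra}) with the constant $\max\{1,r\}$.

For necessity, take $X=P=\R$ and $F(x,p):=\gamma_0(x)+pe$, so that $\Lambda_F(0,0)=\Lambda_{\gamma_0}(0)$. With the curve of Proposition \ref{curves}(a), we have $0\notin\Lambda_F(0,0)$, but $S(p)=\emptyset$ for all $p>0$. With the curve of Proposition \ref{curves}(b), we have $0\notin\cls\Lambda_F(0,0)$. If $x$ is interior to $I_n$ and $p>0$, then $S(p)\cap I_n=\emptyset$, whereas $d(0,H(x,p))\leq p\|e\|$. Taking $n$ large and letting $p\downarrow0$ contradicts (\ref{met}).
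\end{pf}

The constraint cone in \cite[Theorem 3.5]{DS} lies in an Asplund space and may have empty interior. The answer in that setting is analogous.

\begin{pr}\label{nonsolid}
Let $C\neq Y$ be a closed convex cone in an Asplund space $Y$. Consider all systems $H=F+C$, where $F:X\times P\to Y$ is admissible at $(\ox,\op)$ and $F(\ox,\op)=0$. The condition
\begin{equation}\label{cq}
0\notin\partial_x(y^*\circ F)(\ox,\op)\quad\text{for all }y^*\in C^*\setminus\{0\}
\end{equation}
always implies (\ref{met}) if and only if $\Gamma:=C^*\cap\mathbb{S}_{Y^*}$ is norm compact.
\end{pr}

\begin{pf}
The Fr\'echet coderivative of a Lipschitz map is the Fr\'echet subdifferential of its scalarization. So \cite[Theorem 3.5]{DS}, applied to $F$ restricted to a closed ball around $\ox$, says the following. Suppose there is $c>0$ such that $\|x^*\|\geq c\|y^*+z^*\|$ whenever $(x,p)$ is near $(\ox,\op)$, $y^*\in\Gamma$, $\|z^*\|<2c$ and $x^*\in\hp((y^*+z^*)\circ F_p)(x)$. Then $d(x,S(p))\leq r\|F(x,p)\|$ near $(\ox,\op)$ for some $r$.

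Let $\Gamma$ be compact and assume (\ref{cq}). If this hypothesis failed for every $c=1/n$, we would find $(x_n,p_n)\to(\ox,\op)$ and corresponding $x_n^*\to0$, $z_n^*\to0$, $y_n^*\in\Gamma$. Passing to a norm convergent subsequence of $(y_n^*)$ and using Lemma \ref{freeze}, we would contradict (\ref{cq}). So the hypothesis holds. It then holds also for $F(x,p)+k$, with parameter $(p,k)\in P\times C$, whose solution sets are contained in $S(p)$. Hence $d(x,S(p))\leq r\|F(x,p)+k\|$ for $(x,p,k)$ near $(\ox,\op,0)$ with $k\in C$. Only vectors with $\|k\|\leq2\|F(x,p)\|$ matter in computing $d(0,H(x,p))$, and (\ref{met}) follows.

Suppose now that $\Gamma$ is not compact. The argument leading to (\ref{null}), with $\Gamma$ in place of $\Sigma$, gives $y_n^*\in\Gamma$ and a bounded sequence $(w_n)$ with $y_n^*(w_n)=1$ and $y^*(w_n)\to0$ for all $y^*\in C^*$. Let $U(\cdot)$ be the curve (\ref{interp}) built from the operators $U_nx:=y_n^*(x)w_n$. Take $X=P=Y$ and
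\[
R(x):=U(\sigma(\|x\|))x,\quad R(0):=0,\qquad F(x,p):=x-R(x)+p.
\]
Since $|\sigma'(t)|\leq1/t$, for $0<\|x\|\leq\|x'\|\leq\rho$ we have
\[
\|R(x)-R(x')\|\leq\Big(\sup_{t\geq\sigma(\rho)}\|U(t)\|+\sup_{t\geq\sigma(\rho)}\|U'(t)\|\Big)\|x-x'\|.
\]
Thus $F$ is Lipschitz. For $y^*\in C^*$, the same estimate with $y^*\circ U$ in place of $U$ shows that the Lipschitz constant of $y^*\circ R$ on $D(0,\rho)$ tends to $0$ with $\rho$. So $\partial_x(y^*\circ F)(0,0)=\{y^*\}$, and (\ref{cq}) holds.

On the annulus $\{x\mid\|x\|\in I_n\}$ we have $y_n^*(F(x,tw_n))=t$. Hence $S(tw_n)$ misses this annulus for every $t>0$. If $x$ is a multiple of $w_n$ interior to the annulus, then $F(x,tw_n)=tw_n$. Taking $n$ large and letting $t\downarrow0$ contradicts (\ref{met}).
\end{pf}

\section{Applications}

We return to $(P_V)$. We use the scalar rule \cite[Theorem 4.4]{DS}: if $X,P,Y$ are Asplund, $\Gr H$ is closed, (\ref{gra}) holds and $(\ox,\op)$ is a local minimizer, subject to $0\in H(x,p)$, of a real function $f$ that is Lipschitz around it, then $(0,0)\in\partial f(\ox,\op)+D^*H(\ox,\op,0)(y^*)$ for some $y^*\in Y^*$.

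\medskip
\begin{pf}[Proof of Theorem \ref{main}]
Assume (i). A local weak solution is a constrained local minimizer of $f:=s(g(\cdot,\cdot)-g(\ox,\op))$. Apply the scalar rule, and then Theorem \ref{chain}(a) on the Asplund space $X\times P$, without parameter. This gives (ii). Taking $X=\R$, $P=\{0\}$ and $H\equiv\{0\}$ in (ii) gives (iii), since limiting subgradients are Clarke subgradients. Finally, (iii) implies (i) by Proposition \ref{curves}(a).
\end{pf}

The theorem also covers the solutions with respect to a set of parameters in \cite[Theorem 4.2]{DS}. There $p$ is fixed, and (\ref{met}) for this $p$ gives graphical regularity of $H(\cdot,p)$, as in (\ref{metgra}).

Under (S), the same proof gives $y^*\in Y^*$ such that
\[
(0,0)\in\cls\Big(\bigcup_{z^*\in\Sigma}\partial(z^*\circ g)(\ox,\op)\Big)+D^*H(\ox,\op,0)(y^*).
\]
When $K$ orders both the objective and an epigraphical constraint, the corresponding Fritz John rule characterizes (S).

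\begin{thm}\label{FJ}
The cone $K$ has property (S) if and only if the following holds. Whenever $X$ is Asplund, $g,F:X\to Z$ are Lipschitz around $\ox$, $F(\ox)=0$, and $\ox$ is a local weak solution of $\min g(x)$ subject to $0\in F(x)+K$, one has
\[
0\in\cls\bigcup\big\{\partial(z^*\circ g+y^*\circ F)(\ox)\ \big|\ z^*,y^*\in K^*,\ z^*(e)+y^*(e)=1\big\}.
\]
\end{thm}

\begin{pf}
For the cone $K\times K$ and the point $(e,e)$, the Gerstewitz functional is $\max\{s(z),s(z')\}$, and the dual base consists of the pairs $(z^*,y^*)$ in the statement. It contains $\Sigma\times\{0\}$ and $\{0\}\times\Sigma$, so $K\times K$ inherits (S) from $K$. The point $\ox$ is a local minimizer of $\max\{s(g(\cdot)-g(\ox)),s(F(\cdot))\}$, and Theorem \ref{chain}(b) gives the conclusion.

If (S) fails, take the sequence of Proposition \ref{curves}(b), and put $g:=\gamma_0$ and $F(x):=\gamma_{1/2}(x)+x^2e$. Negative points are infeasible. For $x>0$, one of the numbers $\sigma(x)$ and $\sigma(x)+\frac12$ is within $\frac14$ of an integer. So either $s(g(x))=0$, or $s(F(x))=x^2>0$ and $x$ is infeasible. Thus $0$ is a weak solution. By (\ref{slope}), the union in the statement is contained in $(-\infty,-1]$.
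\end{pf}

Norm compactness of $\Sigma$ implies (S), for instance by Theorem \ref{chain}. By Theorem \ref{james}, the converse holds when $Z$ contains no copy of $\ell_1$, and so in the Asplund setting of \cite{DS}. We finish with three examples.

\medskip
\noindent\textbf{Lorentz cones.} For a Banach space $W$, let $K=\{(t,w)\in\R\times W\mid\|w\|\leq t\}$ and $e=(1,0)$. Then $s(t,w)=t+\|w\|$ and $\Sigma=\{1\}\times\mathbb{D}_{W^*}$. The exact rules hold for all Lipschitz data if and only if $\dim W<\infty$. Property (S) says that
\[
\sup_{\|w^*\|\leq1}\limsup_nw^*(w_n)=\limsup_n\|w_n\|
\]
for every bounded sequence. By \cite[Proposition 5.1]{Kal}, this is the 1-Schur property of Kalenda and Spurn\'y, who proved that $\ell_1$ has it \cite[Theorem 1.3]{KS}.

For instance, let $f:\R^d\to\R$ and $h:\R^d\to\ell_1$ be Lipschitz, and let $\ox$ be a local minimizer of $f+\|h\|_1$ with $h(\ox)=0$. Theorem \ref{chain}(b) gives
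\[
\inf_{\lambda\in[-1,1]^{\mathbb{N}}}d\Big(0,\partial\Big(f+\sum_k\lambda_kh_k\Big)(\ox)\Big)=0.
\]
By Proposition \ref{curves}(a), the infimum need not be attained, even for $d=1$. An explicit sequence satisfying (\ref{J1}) and (\ref{J2}) is
\[
u_n=\Big(3\cdot2^{-n}-2,\ e_n-\sum_{k\geq1}2^{-k}e_k\Big),
\]
where $(e_n)$ is the unit vector basis. Indeed, a failure of (\ref{J2}) would require both $\lambda_k=-1$ for all $k$ and $\limsup_k\lambda_k=1$.

\medskip
\noindent\textbf{Pointwise orders.} Let $K$ be the positive cone of $C(T)$, with $T$ an infinite compact Hausdorff space, and let $e=1$. A sequence of disjointly supported nonnegative functions of norm one is weakly null, so (S) fails. Hence both the exact rules and the approximate rules of Theorems \ref{chain}, \ref{reg} and \ref{FJ} fail for some Lipschitz data.

\medskip
\noindent\textbf{Compact bases.} If $A$ is a compact injective operator on $\ell_2$, the cone $\{(t,w)\mid\|Aw\|\leq t\}$ is solid and pointed. Its dual base $\{1\}\times A^*(\mathbb{D}_{\ell_2})$ is infinite dimensional and norm compact. For this cone all the exact rules hold without the strict Lipschitz assumption.

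\end{document}
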